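# On the Best Row Order for the Kaczmarz Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling distribution of the Randomized Kaczmarz Algorithm can be optimized by semidefinite programming, but the resulting rate still deteriorates with the smallest singular value. This note asks how far that rate is from the rate of the best row order, with repetitions allowed. For sufficiently many Gaussian rows with a general covariance, we show that some fixed order converges at an asymptotic rate that is independent of the smallest singular value. When only one direction is weak, by a factor $\epsilon$, we locate the transition up to constants at $m=n\epsilon^{-1/(n-1)}$ rows. Below it, no order improves on the optimized exponent by more than a factor $4.1$. Above it, a fixed order gains each further digit in $O(n)$ steps.

## I. Problem Statement

Let $A\in\mathbb R^{m\times n}$, $m\ge n\ge2$, have full column rank and nonzero rows $a_i^T$, and consider a consistent system $Ax=f$. Let $B$ be the matrix with rows $b_i^T=a_i^T/\|a_i\|$. A step of the Kaczmarz Algorithm with row $i$ multiplies the error $e$ by
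$$P_i=I_n-b_ib_i^T .$$

The randomized algorithm of Strohmer and Vershynin [2] draws the rows independently, with probabilities proportional to $\|a_i\|^2$. In [1], Dai, Soltanalian and Pelckmans optimize these probabilities. Their method, the ORKA, uses a distribution $p$ attaining
$$\hat t=\max_p\lambda_{\min}(M(p)),\qquad M(p)=B^T\operatorname{diag}(p)B .$$
It satisfies $\mathbb E\|e_k\|^2\le\Omega_1^k\|e_0\|^2$ with $\Omega_1=1-\hat t$. Independent sampling cannot do much better. Since $\mathbb Ee_k=(I_n-M(p))^ke_0$, every $p$ has a starting error with $\mathbb E\|e_k\|^2\ge\Omega_1^{2k}\|e_0\|^2$.

We ask whether $\hat t$ is a limit of the Kaczmarz Algorithm itself or only of independent sampling. An *order* is a finite sequence $\omega=(i_1,\dots,i_k)$ of row indices. Put $T_\omega=P_{i_k}\cdots P_{i_1}$ and
$$K(\delta)=\min\{|\omega|:\|T_\omega\|\le\delta\},\qquad \Omega_*=\inf_\omega\|T_\omega\|^{2/|\omega|}.$$
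Like the distribution in the ORKA, an order is chosen from $A$ alone, and it must work for every right-hand side and starting point. Periodic repetition of a suitable order gives any rate larger than $\Omega_*$. The ORKA gives $\mathbb E\|T_\omega\|_F^2\le n\Omega_1^k$, so $\Omega_*\le\Omega_1$. Our results are as follows.

1. For Gaussian rows with a general covariance, $\Omega_*\le1-c/n^2$ once $m/n^2$ exceeds a constant times the geometric mean of the ratios $\lambda_1/\lambda_j$ of covariance eigenvalues (Theorem 1). This can happen with $\hat t$ exponentially small in $n$.
2. For every matrix, every order needs at least $1/(3\hat t)$ steps to halve the error (Theorem 2). If $\hat t$ is small compared with the squared volumes spanned by the rows, the ORKA is also asymptotically optimal up to a factor $4.1$ (Theorem 3).
3. With one weak direction, the number of rows separating these two behaviours is determined up to a constant factor (Theorem 4).

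In [3], the exact mean square error is optimized over $p$, and in [4] the approach of [1] is extended to other projection methods. Both concern independent sampling. Cyclic orders are analyzed in [5] and, sharply, in [6], and greedy rules in [7]. Their general guarantees deteriorate as the smallest singular value tends to zero. In [8], nearly singular systems are handled by modifying the iteration, whereas we change only the order. The number $\Omega_*$ is the square of the lower spectral radius of $\{P_i\}$. For invertible matrices, the role of invariant cones and determinants in that quantity was established by Bochi and Morris [9], and their picture guided this work. We know of no earlier estimate of $\Omega_*$ that is independent of the smallest singular value for such systems.

Section II constructs the fast orders. Section III gives the lower bounds and the transition, Section IV works out a small example, and Section V concludes. Throughout, $d=n-1$, and $c,C$ denote positive absolute constants that may change from line to line.

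## II. Optimized Row Orders

In this section $a_i=\Sigma^{1/2}g_i$, where the rows $g_i^T$ of a matrix $G$ are independent standard Gaussian vectors. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $\Sigma$. We normalize $\operatorname{tr}\Sigma=n$ and assume $\lambda_1\le n/4$. With $\bar\lambda_j$ the mean of the $j$ smallest eigenvalues, define
$$\kappa=\frac n{\lambda_n},\qquad \Gamma=\prod_{j=2}^n\Big(\frac{\lambda_1}{\lambda_j}\Big)^{1/d},\qquad H=n\min_{1\le j\le n}\Big(j+\frac1{\bar\lambda_j}\Big).$$
Taking $j=n$ shows that $H\le n(n+1)$. Since $\det\Sigma\le1\le\lambda_1$, we also have $\lambda_1\le\Gamma$.

We first reduce the problem to a single known error vector. We then find a cone in which this vector can be kept while it shrinks quickly. Finally, we move an arbitrary vector into the cone.

### A. From one error vector to all of them

This step applies to any matrix. Fix $p$ and $j$, and let $t_j>0$ be the mean of the $j$ smallest eigenvalues of $M(p)$. If $Z\in\mathbb R^{n\times j}$ has rank $j$ and $\Pi$ projects onto its range, then
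$$\det(Z^TP_iZ)=\det(Z^TZ)\,(1-\|\Pi b_i\|^2).$$
The mean of the last factor under $p$ is $1-\operatorname{tr}(\Pi M(p))\le1-jt_j$. Iterate this bound, and sum over the $\binom nj$ matrices $Z$ made of columns of $I_n$. The principal $j\times j$ minors of $T^TT$ sum to at least $\sigma_j(T)^{2j}$. Hence some order of length $k$ has
$$\sigma_j(T_\omega)^{2}\le n\exp(-kt_j).$$

Choose $k$ so that $\sigma_j(T_\omega)\le\delta$, and let $v_1,\dots,v_{j-1}$ be the leading right singular vectors of $T_\omega$. For each $v_l$ in turn, append an order that shrinks its current image by the factor $\delta$. Projections do not increase norms. The final product therefore has norm at most $\delta$ on each $v_l$ and on their orthogonal complement, so its norm is at most $\sqrt j\,\delta$. This gives the following.

**Lemma 1.** *Let $0<\delta<1$. Suppose every unit vector is mapped to a vector of norm at most $\delta$ by some order of length at most $N$, which may depend on the vector. Then*
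$$K(\sqrt j\,\delta)\le\lceil t_j^{-1}\log(n/\delta^2)\rceil+(j-1)N .$$

### B. Keeping the error in a cone

Put $\rho=10^{-6}$ and
$$\mathcal C=\{e\ne0:\ \|e\|^2\ge\rho\,e^T\Sigma^{-1}e\}.$$
Fix $e\in\mathcal C$, scaled so that $w=\Sigma^{-1/2}e$ is a unit vector. Let $R=\|e\|^2=w^T\Sigma w\in[\rho,\lambda_1]$. Write $\Sigma w=Rw+\tau w'$, where $w'\perp w$ is a unit vector and $0\le\tau\le\|\Sigma w\|\le\sqrt{\lambda_1R}$.

For a row $a=\Sigma^{1/2}g$, put $\zeta=g^Tw$, $\zeta'=g^Tw'$ and $Q=\|a\|^2$. Consider the conditions
$$\sqrt{\rho/R}\le\zeta\le2\sqrt{\rho/R},\qquad|\zeta'|\le\tfrac12\sqrt{\rho/\lambda_1},\tag{1}$$
$$n/4\le Q\le120n,\qquad\|g\|^2\le120n.\tag{2}$$

The event (1) has probability at least $c/\lambda_1$. Condition on values of $\zeta,\zeta'$ satisfying it, so that $\zeta^2+\zeta'^2<5$. Then
$$n/2\le n-2\lambda_1\le\mathbb EQ\le n+5\lambda_1\le9n/4,\qquad\mathbb E\|g\|^2\le n+3\le7n/4 .$$
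Conditionally, $Q$ is a sum of squares of Gaussian variables, so $\mathbb EQ^2\le3(\mathbb EQ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Q\ge n/4)\ge1/12$, and Markov's inequality gives $\mathbb P(Q+\|g\|^2>120n)\le1/30$. Thus (1) and (2) hold together with probability at least $c/\lambda_1$.

Suppose they hold, and let $X=a^Te=R\zeta+\tau\zeta'$. Since $|\tau\zeta'|\le\frac12\sqrt{\rho R}\le\frac12R\zeta$, we have
$$\tfrac12\sqrt{\rho R}\le X\le\tfrac32R\zeta\le3\sqrt{\rho R}.$$
With $s=X/Q>0$, the step gives $e^+=e-sa$ and $w^+=\Sigma^{-1/2}e^+=w-sg$. As $\|e^+\|^2=R-X^2/Q$,
$$1-\frac{36\rho}n\le\frac{\|e^+\|^2}{\|e\|^2}\le1-\frac\rho{480n}.\tag{3}$$

We check that $e^+\in\mathcal C$ in two cases.

- If $R\le1.2\rho$, then $X\le1.8\rho\zeta$. The step changes $\|e\|^2-\rho\|w\|^2$ by
$$s\big[2\rho\zeta-X(1+\rho\|g\|^2/Q)\big]\ge s\rho\zeta\,[2-1.8(1+480\rho)]>0 .$$
- If $R>1.2\rho$, then $R\le n/4$ gives $s\|g\|\le12\sqrt{120\rho R/n}\le0.066$. By (3) and $n\ge4$,
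$$\|e^+\|^2/\|w^+\|^2\ge1.2\rho(1-9\rho)/1.066^2>\rho .$$

We also need a simpler event. For unit vectors $e,\nu$, each of $|a^Te|$ and $|a^T\nu|$ is at least $\sqrt{\lambda_n}/2$ with probability at least $0.61$. With probability at least $0.2$, both bounds hold and $Q\le120n$.

To treat all vectors at once, we use the $\varepsilon$-net theorem [10], [11]. For a family of sets of VC dimension $v$, it states that $C(v/\eta)\log(2/\eta)$ independent samples meet every member of measure at least $\eta$, with probability at least $0.999$. Our events are Boolean combinations of four half-spaces and three fixed sets, so $v\le Cn$. We have proved:

**Lemma 2.** *If $m\ge Cn\lambda_1\log(2\lambda_1)$, then with probability at least $0.999$ both of the following hold.*

*(a) For every $e\in\mathcal C$, some row satisfies $P_ie\in\mathcal C$ and $\|P_ie\|^2\le(1-c/n)\|e\|^2$.*

*(b) For all unit vectors $e,\nu$, some row satisfies $|b_i^Te|\,|b_i^T\nu|\ge1/(480\kappa)$.*

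### C. Null vectors of subsystems

For a set $I$ of $d$ rows, let $y_I$ and $\nu_I$ be unit null vectors of $G_I$ and $A_I$, defined up to sign. Then $\nu_I$ is proportional to $\Sigma^{-1/2}y_I$. Call $I$ *regular* if
$$\sigma_d(A_I)^2/\|A_I\|_F^2\ge c_0/(n^2\kappa),$$
where $c_0$ is a small absolute constant.

The projections $P_i$, $i\in I$, fix $\nu_I$. For $r\perp\nu_I$, one of them has $(b_i^Tr)^2\ge\|r\|^2\sigma_d(A_I)^2/\|A_I\|_F^2$. So for regular $I$, any $e$ and any $0<\eta\le1/2$, some order of length at most $Cn^2\kappa\log(1/\eta)$ gives
$$T_\omega e=(\nu_I^Te)\nu_I+r,\qquad r\perp\nu_I,\quad\|r\|\le\eta\|e\|.\tag{4}$$

Given $y_I$, the set $I$ is regular with probability at least $1/2$. Indeed, by rotation invariance, $y_I$ is independent of the singular values of $G_I$, and $\mathbb E[G_I^TG_I\mid y_I]=n(I_n-y_Iy_I^T)$. Hence $\|A_I\|_F^2\le4n^2$ with conditional probability at least $3/4$. A $d\times d$ Gaussian matrix has $\mathbb P(\sigma_d\le x/\sqrt d)\le Cx$ [12]. Hence $\sigma_d(A_I)^2\ge\lambda_n\sigma_d(G_I)^2\ge c\lambda_n/n$ with conditional probability at least $3/4$.

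Now let $\mathcal A$ be a symmetric Borel subset of the unit sphere, of normalized measure $\mu>0$, and put $\beta=\mu^{-1/d}$. We look for a regular $I$ with $y_I\in\mathcal A$. Take $d$ disjoint groups of $h$ rows. Let $Z$ count the sets $I$ with these two properties that contain one row from each group. Then $\mathbb EZ\ge h^d\mu/2$.

Suppose $I$ and $I'$ share $j$ rows. The orthogonal complement $V$ of the shared vectors $g_i$ is a uniformly random subspace of dimension $n-j$. Given $V$, the vectors $y_I$ and $y_{I'}$ are independent and uniform on its sphere, up to sign. Let $\mu_V$ be the normalized measure of $\mathcal A$ in that sphere, and put $r_j=\mathbb E\mu_V^2/\mu^2$. Then
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le4\sum_{j=0}^d\binom dj h^{-j}(1-1/h)^{d-j}\,r_j .\tag{5}$$

We use the Busemann–Straus–Grinberg inequality for Borel sets; see [13, Theorem 1.2]. Applied to the cone over $\mathcal A$ inside the unit ball, it reads $\mathbb E\mu_V^n\le\mu^{\dim V}$. Since $\mathbb E\mu_V=\mu$, Hölder's inequality gives
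$$\mathbb E\mu_V^2\le(\mathbb E\mu_V)^{(n-2)/d}(\mathbb E\mu_V^n)^{1/d}\le\mu^{2-j/d}.$$
Thus $r_j\le\beta^j$. If $h\ge d\beta$, the right side of (5) is at most $4(1+\beta/h)^d\le12$.

Fewer rows suffice for a band $\mathcal A=\{|y_n|\le\eta\}$ with $\eta\le n^{-1/2}$. Here $\mu\ge c\eta\sqrt n$. Let $\ell$ be the length of the projection of the last coordinate vector onto $V$, and let $k=\dim V\ge3$. Then $\mu_V\le C\eta\sqrt k/\ell$ and $\mathbb E\ell^{-2}=(n-2)/(k-2)$. So $r_j\le C$ for $j\le d-2$. The two remaining terms of the sum in (5) total at most $(\beta/h)^d+d(\beta/h)^{d-1}$, which is bounded if $h\ge2\beta$.

The inequality $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ now gives:

**Lemma 3.** *With probability at least $c$, a batch of $hd$ rows contains a regular $I$ with $y_I\in\mathcal A$, provided that $h\ge d\beta$. For the bands above, $h\ge2\beta$ suffices.*

The band case is a variant of Shmalo's theorem on the most singular square submatrix of a Gaussian matrix [14].

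### D. Entering the cone

Assume the conclusions of Lemma 2. Let $e$ and $\nu$ be unit vectors. Since $\nu^TP_ie=\nu^Te-(b_i^T\nu)(b_i^Te)$, part (b) shows that after at most one step the error $e'$ satisfies
$$|\nu^Te'|\ge\alpha_0:=1/(960\kappa).\tag{6}$$

Suppose that $\nu=\nu_I$ for a regular $I$, and that
$$\nu^T\Sigma^{-1}\nu\le2.\tag{7}$$
Apply (4) to $e'$ with $\eta=\alpha_0\sqrt{\lambda_n}$. The result is $e''=\alpha\nu+r$, with $|\alpha|\ge\alpha_0$, $r\perp\nu$ and $\|r\|\le|\alpha|\sqrt{\lambda_n}$. Therefore
$$\|\Sigma^{-1/2}e''\|\le(\sqrt2+1)|\alpha|\le3\|e''\|,$$
and $e''\in\mathcal C$. This takes at most $Cn^2\kappa\log\kappa$ steps.

It remains to find such an $I$. Let $\theta$ be the direction of $\Sigma^{-1}y_I$. Then (7) says that $\theta^T\Sigma\theta\ge1/2$. For a uniformly distributed $\theta$, the quadratic form has mean $1$ and second moment at most $3$. The inequality therefore holds on a set of measure at least $1/12$.

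The actual density of $\theta$ with respect to the uniform measure is
$$\det\Sigma\cdot\|\Sigma\theta\|^{-n}\ge\det\Sigma/\lambda_1^n=\Gamma^{-d}.$$
So (7) defines a set $\mathcal A$ of vectors $y_I$ with $\mu\ge\Gamma^{-d}/12$, and $\beta\le3\Gamma$. If $m\ge Cn^2\Gamma$, we apply Lemma 3 to a constant number of disjoint batches and obtain $I$ with probability at least $0.999$. The hypothesis of Lemma 2 also holds, because $\lambda_1\le\min(\Gamma,n/4)$.

Once every nonzero vector can be moved into $\mathcal C$ in $Cn^2\kappa\log\kappa$ steps, Lemma 2(a) allows us to take
$$N=C\big(n^2\kappa\log\kappa+n\log(1/\delta)\big)$$
in Lemma 1. For $m\ge Cn$, standard Gaussian estimates give $G^TG\succeq cmI_n$ and $\|A\|_F^2\le Cmn$ with probability at least $0.999$. Row-norm sampling then has $M(p)\succeq c\Sigma/n$, so $t_j\ge c\bar\lambda_j/n$. Apply Lemma 1 with $\delta/\sqrt n$ in place of $\delta$ and with the index $j$ that attains $H$. This bounds $K(\delta)$, and letting $\delta\to0$ in $\Omega_*\le\delta^{2/K(\delta)}$ bounds $\Omega_*$. We arrive at the main result.

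**Theorem 1.** *Let the rows of $A$ be independent $N(0,\Sigma)$ vectors, with $\operatorname{tr}\Sigma=n$ and $\lambda_1\le n/4$. If $m\ge Cn^2\Gamma$, then with probability at least $0.99$,*
$$K(\delta)\le CH\big(n\kappa\log\kappa+\log(1/\delta)\big)\qquad\text{for all }0<\delta<1,\tag{8}$$
*and*
$$\Omega_*\le1-\frac cH\le1-\frac c{n(n+1)}.$$

**Remark 1.** In (8), the condition number is added to $\log(1/\delta)$, whereas for independent sampling the two are multiplied. For example, let $\Sigma$ be proportional to a matrix with $q\le n/2$ eigenvalues $\epsilon^2$ and all others equal to $1$. Then $\Gamma=\epsilon^{-2q/d}$ and $H\le(2q+2)n$. So $Cn^2$ rows suffice whenever $q\log(1/\epsilon)\le n$. In general $\Gamma^{-d}=\det(\Sigma/\lambda_1)$. The determinant, used in [1] as a cheap substitute for the smallest eigenvalue, thus controls how many rows suffice. ■

## III. Further Discussions

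We now bound what an order can achieve. Parts A and B apply to arbitrary matrices. By the minimax theorem, there is a matrix $Y$ with
$$Y\succeq0,\qquad\operatorname{tr}Y=1,\qquad b_i^TYb_i\le\hat t\quad\text{for all }i.\tag{9}$$

### A. Two general limits

Let $Z_0=Y^{1/2}$, $Z_l=P_{i_l}Z_{l-1}$ and $x=\|Z_k\|_F\le\|T_\omega\|$. By Pythagoras' theorem, $\sum_l\|b_{i_l}^TZ_{l-1}\|^2=1-x^2$. By (9) and the Cauchy–Schwarz inequality,
$$1-x\le1-\operatorname{tr}(Z_0^TZ_k)=\sum_l\langle b_{i_l}^TZ_0,\,b_{i_l}^TZ_{l-1}\rangle\le\sqrt{k\hat t\,(1-x^2)}.$$
This is the quantum union bound of Gao [15], in the form given by O'Donnell and Venkateswaran [16], with the dual solution (9) as the initial state. Solving for $x$ gives:

**Theorem 2.** *Every order of length $k$ satisfies $\|T_\omega\|\ge(1-k\hat t)/(1+k\hat t)$. In particular, $K(1/2)\ge1/(3\hat t)$.*

So a start-up term that grows with the condition number is unavoidable in (8).

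A second limit comes from volumes. The projection $P_j$ maps $b_i^\perp$ into $b_j^\perp$ and multiplies $d$-dimensional volume by $|b_i^Tb_j|$. With $\chi=\min_{i,j}|b_i^Tb_j|$, we get $\|T_\omega\|^d\ge\chi^{k-1}$, and so
$$\Omega_*\ge\chi^{2/d}.\tag{10}$$

### B. When the ORKA cannot be beaten

Let $D=\min_{|I|=d}\det(B_IB_I^T)^{1/2}\le1$, and assume that
$$\hat t\le10^{-4}D^2/n^4.\tag{11}$$
We will find a direction from which the error cannot escape. The argument is a quantitative, homogeneous relative of the theorem that successive projections onto finitely many affine hyperplanes stay bounded [17], [18].

*A slow direction.* Fix a set $I$ of $d$ rows. The largest $d-1$ eigenvalues of $B_IB_I^T$ sum to at most $d$, so their product is less than $3$. Hence $\sigma_d(B_I)^2\ge D^2/3$. If $\Pi$ projects onto the row space of $B_I$, then (9) gives
$$\operatorname{tr}(\Pi Y)\le3d\hat t/D^2\le10^{-3}.$$
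Since $I_n-\Pi$ has rank one, $\lambda_{\max}(Y)\ge0.999$. A unit top eigenvector $y$ of $Y$ therefore satisfies
$$\gamma:=\max_i|b_i^Ty|\le1.001\sqrt{\hat t}\le0.011D/n^2<0.003 .\tag{12}$$

*Confinement.* Start from $e_0=y$, follow any order, and let $\phi_t$ be the angle between $e_t$ and $y$. We claim that $\phi_t\le0.1$ for all $t$.

Suppose $k$ is the first time this fails. Since $|b_{i_k}^Te_{k-1}|\le(\gamma+0.1)\|e_{k-1}\|$, we have $e_k\ne0$ and $\phi_k\le0.21$. Rescale the trajectory so that $\|e_k\|=1$.

Read the order backwards from step $k$. List the distinct normalized rows $v_1,\dots,v_r$ as they appear, stopping when $r=d$ or the order is exhausted. Let $\Pi_j$ project onto $W_j=\operatorname{span}(v_1,\dots,v_j)$, with $W_0=\{0\}$. Put
$$s_j=\operatorname{dist}(v_j,W_{j-1}),\quad D_j=s_1\cdots s_j\ge D,\quad\alpha_j=\|\Pi_je_k\|,\quad\eta_j=\|\Pi_jy\|.$$

For any vector $z$,
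$$s_j\|\Pi_jz\|\le\|\Pi_{j-1}z\|+|v_j^Tz|.\tag{13}$$
To see this, let $q$ be a unit vector in $W_j$ orthogonal to $W_{j-1}$. Then $s_j|q^Tz|\le|v_j^Tz|+(1-s_j^2)^{1/2}\|\Pi_{j-1}z\|$. Square this and add $s_j^2\|\Pi_{j-1}z\|^2$ to obtain (13). Taking $z=y$ gives, by induction,
$$D_j\eta_j\le j\gamma,\qquad\text{and so}\qquad\eta_j<0.006 .$$

Next let $t\le k$ be the last step that uses $v_j$. Then $v_j^Te_t=0$ and $e_t-e_k\in W_{j-1}$. Put $x=\|\Pi_{j-1}e_t\|$ and $\alpha=\alpha_{j-1}\le1$. We have
$$\|\Pi_je_t\|^2-\alpha_j^2=x^2-\alpha^2=\|e_t\|^2-1\ge0 .$$
So (13) with $z=e_t$ gives $s_j\alpha_j\le x$.

Since $\phi_t\le\phi_k$,
$$\|e_t\|\cos\phi_k\le y^Te_t\le\cos\phi_k+\eta_{j-1}(x+\alpha).$$
With $u=\eta_{j-1}/\cos\phi_k<0.01$, squaring gives $x-\alpha\le2u+u^2(x+\alpha)$. It follows that $x-\alpha\le2u/(1-u)\le3\eta_{j-1}$. Hence
$$D_j\alpha_j\le D_{j-1}\alpha_{j-1}+3(j-1)\gamma,$$
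and summing gives $\alpha_r\le1.5n^2\gamma/D<0.017$.

The components of $y$ and $e_k$ orthogonal to $W_r$ lie on a common line. If $r=d$, this is because $W_r^\perp$ is a line. Otherwise it is because $e_k-e_0\in W_r$. As $\phi_k$ is acute, we conclude that $\phi_k\le\arcsin\alpha_r+\arcsin\eta_r<0.03$. This contradiction proves the claim.

*The rate.* Return to the scale $\|e_0\|=1$, and let $\theta_l=|b_{i_l}^Te_{l-1}|/\|e_{l-1}\|\le0.103$. Then $\Lambda:=-\log\|e_k\|^2\ge\sum_l\theta_l^2$. By confinement,
$$y^Te_l\ge y^Te_{l-1}\Big(1-\frac{\gamma\theta_l}{\cos0.1}\Big)\ge y^Te_{l-1}\exp(-1.01\gamma\theta_l).$$
Therefore $\Lambda/2\le-\log(y^Te_k)\le1.01\gamma\sqrt{k\Lambda}$. Together with (12), this gives $\Lambda\le4.1k\hat t$, and we have proved:

**Theorem 3.** *If (11) holds, there is a unit vector $y$ such that $\|T_\omega y\|^2\ge\exp(-4.1|\omega|\hat t)$ for every order $\omega$. In particular,*
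$$\exp(-4.1\hat t)\le\Omega_*\le1-\hat t .$$

**Remark 2.** The vector $y$ is the same for all orders, so the bound also covers greedy and other adaptive rules. The constant $4.1$ cannot be lowered below $4$. Two rows in the plane at a small angle $\theta$ have $\hat t=\sin^2(\theta/2)$ and $\Omega_*=\cos^2\theta$. ■

### C. The transition for one weak direction

Let the rows be $a_i=(u_i,\epsilon\xi_i)$, where $0<\epsilon\le1$ and $g_i=(u_i,\xi_i)\in\mathbb R^d\times\mathbb R$ is standard Gaussian. Assume $n\ge C$ and $n\le m\le\exp(cn)$, and define
$$m_*=n\,\epsilon^{-1/d}.$$
With probability at least $0.999$, all rows satisfy
$$\sqrt n/2\le\|u_i\|\le\|g_i\|\le2\sqrt n,\qquad|\xi_i|\le C\sqrt{\log m}\le\|u_i\|.$$
On this event the last coordinate of each $b_i$ is at most $\epsilon$ in absolute value. Testing $M(p)$ on the last coordinate vector gives
$$\hat t\le C\epsilon^2(\log m)/n\le\epsilon^2 .$$

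*Few rows.* Let $U_I$ be the square matrix with rows $u_i^T$, $i\in I$. Then $\det(B_IB_I^T)^{1/2}\ge|\det U_I|/(2\sqrt n)^d$. The variable $|\det U_I|$ is distributed as a product of independent chi variables $\chi_1\cdots\chi_d$. We have
$$\mathbb P(\chi_1\le x)\le x\sqrt{2/\pi},\qquad\mathbb E\chi_2^{-1}=\sqrt{\pi/2},\qquad\mathbb E\chi_j^{-1}\le(j-2)^{-1/2}\quad(j\ge3).$$
So $\mathbb P(|\det U_I|\le x)\le x/\sqrt{(d-2)!}$. A union bound over at most $(3m/d)^d$ sets gives $D\ge(c_1n/m)^d$ with probability at least $0.999$, for an absolute constant $c_1>0$.

If $m\le cm_*$ with $c$ small enough, then
$$\sqrt{\hat t}\le\epsilon\le(cn/m)^d\le10^{-2}D/n^2,$$
so Theorem 3 applies.

*Many rows.* Let $m\ge Cm_*$. After the normalization of Section II, we have
$$\Sigma\succeq\operatorname{diag}(1,\dots,1,\epsilon^2),\qquad\lambda_1\le2,\qquad H\le4n,\qquad\kappa\ge d/\epsilon^2 .$$
In particular, Lemma 2 applies. It remains to enter $\mathcal C$ with only this many rows. We do so by making the last coordinate of the error change sign.

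The band $\{|y_n|\le\epsilon/n\}$ has $\beta\le C\epsilon^{-1/d}$. By Lemma 3, a batch of $O(m_*)$ rows contains, with probability at least $c$, a regular set whose vector $y_I$ lies in this band. Take the first such set in lexicographic order. Its null vector $\nu$, with the appropriate sign, satisfies $0<\nu_n\le1/n$.

This selection is invariant under rotations of the first $d$ coordinates, so the direction of $(\nu_1,\dots,\nu_d)$ is uniform. For two independent batches, these directions have inner product at most $-1/(2\sqrt d)$ with probability at least $c$. Using a constant number of pairs of batches, we obtain with probability at least $0.999$ two regular sets whose null vectors satisfy
$$\nu_n>0,\qquad\nu_n'>0,\qquad\nu^T\nu'\le-1/n .$$

If $\nu_n\le\epsilon$ or $\nu'_n\le\epsilon$, that vector satisfies (7), and we enter $\mathcal C$ as before. Otherwise, start from any unit vector and use (6). Changing the sign of the error if necessary, we may assume $\alpha=\nu^Te'\ge\alpha_0$. Apply (4) first for $\nu$ and then for $\nu'$, each time with $\eta=\alpha_0\epsilon/(4n)$.

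- After the first stage, the last coordinate of the error is at least $\alpha_0\epsilon-\eta>0$.
- After the second, the error is within $2\eta$ of $\alpha(\nu^T\nu')\nu'$. Its last coordinate is at most $-\alpha_0\epsilon/n+2\eta<0$.

So some step takes the last coordinate from positive to nonpositive. A single step changes that coordinate by at most $\epsilon\|e\|$. Just before this step, the last coordinate therefore lies in $(0,\epsilon\|e\|]$, which gives $e^T\Sigma^{-1}e\le2\|e\|^2$. We stop there, having entered $\mathcal C$ within $Cn^2\kappa\log\kappa$ steps. The last paragraph of the proof of Theorem 1 now yields (8).

For a lower bound on $\Omega_*$, return to the unnormalized rows. Given $a_i$, the product $a_i^Ta_j$, $j\ne i$, is a centered Gaussian variable of variance at least $\|u_i\|^2\ge n/4$. A union bound gives $\chi\ge c/(m^2\sqrt n)$ with probability at least $0.999$, and we insert this in (10). Altogether:

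**Theorem 4.** *Let the rows of $A$ be independent $N(0,\operatorname{diag}(1,\dots,1,\epsilon^2))$ vectors, with $0<\epsilon\le1$, $n\ge C$ and $n\le m\le\exp(cn)$. With probability at least $0.99$, we have $\hat t\le C\epsilon^2(\log m)/n$ and the following.*

*(a) If $m\le c\,n\epsilon^{-1/(n-1)}$, then $\hat t\le-\log\Omega_*\le4.1\,\hat t$.*

*(b) If $m\ge C\,n\epsilon^{-1/(n-1)}$, then $c/n\le-\log\Omega_*\le C(\log m)/n$, and (8) holds with $H\le4n$.*

**Remark 3.** Take $\epsilon=2^{-n}$ and $m=Cn$. Every independent sampling scheme needs at least $c\,4^n$ steps per digit in mean square, while a fixed periodic order needs asymptotically $O(n)$. Since $m_*=n\sqrt\Gamma$ in this model, part (a) also shows that Theorem 1 needs a number of rows that grows as a power of $\Gamma$. ■

## IV. An Example

The mechanism is already visible in a $4\times3$ system. Let $u_1,u_2\in\mathbb R^2$ be unit vectors at an angle of $45^\circ$. Take the rows $(u_1,\pm\epsilon)$ and $(u_2,\pm\epsilon)$, with $\epsilon$ small. Uniform sampling is optimal and gives $\hat t=\epsilon^2/(1+\epsilon^2)$.

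Write the error as $(v,\epsilon z)$. The row $(u,\pm\epsilon)$ acts by
$$s=\frac{u^Tv\pm\epsilon^2z}{1+\epsilon^2},\qquad v^+=v-su,\qquad z^+=z\mp s .$$
Suppose $x=|z|/\|v\|\le2$, and let $u$ be whichever of $u_1,u_2$ was not used in the last step. Then $|s|$ and $\|v^+\|$ both equal $(2^{-1/2}+O(\epsilon^2))\|v\|$. The sign of $\epsilon$ is still free, and we choose it to move $z$ towards zero. This gives
$$x^+=|\sqrt2\,x-1|+O(\epsilon^2)\le2 .$$
So the process can be continued forever, and it multiplies the squared error by $1/2+O(\epsilon^2)$ at each step.

To reach the region $x\le2$, alternate the rows $(u_1,\pm\epsilon)$. This converges to the projection onto their common null vector $\nu$, which has $z=0$. For $e\ne0$, either $e$ or its image under one of the other two projections is not orthogonal to $\nu$. By compactness, the number of steps needed is bounded in terms of $\epsilon$ alone.

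After one projection the product has rank two. As in Lemma 1, it then suffices to shrink two vectors in turn, which gives $\Omega_*\le2^{-1/2}+O(\epsilon^2)$. The bound (10) matches this, so
$$\Omega_1=\frac1{1+\epsilon^2},\qquad\Omega_*=\frac1{\sqrt2}+O(\epsilon^2).$$
Here $\hat t\sim D^2/4$, so the power of $D$ in (11) cannot be lowered.

## V. Conclusion

The optimal value of the semidefinite program in [1] limits the initial progress of every row order. It also limits the asymptotic rate when it is small compared with the squared volumes spanned by the rows. With enough Gaussian rows, however, the cost of ill-conditioning need be paid only once, and for one weak direction the required number of rows is $n\epsilon^{-1/(n-1)}$ up to constants.

These results concern the existence of orders in exact arithmetic, and they do not give a practical solver. The start-up term in (8) can exceed the lower bound of Theorem 2 by a power of $n$ and logarithmic factors. We do not know whether $H$ is the right cost per digit when many eigenvalues are small.
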